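# Structured generalized companion ℓ-ifications of matrix polynomials: all possible sizes and grades

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Terán, Hernando and Pérez constructed structure-preserving generalized companion $\ell$-ifications for matrix polynomials whose grade $k$ is an odd multiple of $\ell$. We remove the assumption that $\ell$ divides $k$. Over a field of characteristic different from $2$, we consider templates that are polynomial in the entries of an $n\times n$ matrix polynomial of grade $k>\ell$ and give a strong $\ell$-ification for every input over the algebraic closure. For the (skew-)symmetric, (skew-)Hermitian, (anti-)palindromic and alternating structures, we determine all triples $(n,k,\ell)$ for which such a template can preserve the structure. The conditions are that $\ell$ divides $nk$ and $k-\ell$ is even, together with two restrictions on $s=n(k-\ell)/\ell$. This number must be even in the $\top$-skew-symmetric, $\top$-odd and $\top$-anti-palindromic cases, and different from $1$ in the $\top$-symmetric case. Our templates are at most quadratic in the data and shift every minimal index by $(k-\ell)/2$. If $k\ge 7\ell$, the same conditions characterize the existence of structured companion forms, in which the data are only copied and scaled.

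## 1. Introduction

Consider a matrix polynomial

$$P(\lambda)=\sum_{j=0}^k\lambda^jP_j,\qquad P_0,\dots,P_k\in\mathbb F^{n\times n}. \tag{1.1}$$

Its eigenvalue problem is usually solved by passing to a larger polynomial of smaller grade $\ell$ with the same finite and infinite elementary divisors, called a *strong $\ell$-ification*. The most useful ones come from a template that works for all polynomials of a given size and grade. The template is a *companion form* if it only copies and scales entries of the $P_j$. We call it a *generalized companion form* if sums and products of these entries are also allowed.

In applications, $P(\lambda)$ is often symmetric, Hermitian, palindromic or alternating, or has one of the corresponding skew structures. A template should preserve the structure, since otherwise rounding errors destroy the symmetries of the spectrum [10]. For $\ell=1$ this can be done when $k$ is odd [7], but for even $k$ there are obstructions [1, Ths. 7.20 and 7.21]. This is the main reason to allow $\ell>1$.

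For unstructured polynomials, companion forms are known when $\ell$ divides $k$ [1, 6]. When $\ell$ only divides $nk$, strong $\ell$-ifications can be obtained by solving linear systems [4, 6]. Less is known with structure. Huang, Lin and Su [9] gave palindromic quadratifications for even $k$, using products of coefficients. It is shown in [2] that, over an algebraically closed field, each $\top$-palindromic polynomial of even grade has a $\top$-palindromic strong quadratification. That quadratification is built from the eigenstructure, so it is not a template. The closest result to ours is the main theorem of De Terán, Hernando and Pérez [5, Th. 4.6], which gives structured templates for all the structures above when $k=(2d+1)\ell$. They also rule out structured companion quadratifications of quartic polynomials, by reduction to the case $n=1$ [5, Th. 5.1].

The templates of [5] are partitioned into $n\times n$ blocks, which forces $\ell$ to divide $k$. We use the entrywise notion of template from [1], which has no such limitation. Theorem 4.1 then decides the existence of a structured generalized companion form for every triple $(n,k,\ell)$ and each of these structures, in characteristic different from $2$. Put $s=n(k-\ell)/\ell$. Such a form exists exactly when $s$ is an integer and $k-\ell$ is even, with two exceptions: three of the structures exclude odd $s$, and the $\top$-symmetric structure excludes $s=1$. The grades treated in [5] are those for which $s$ is a multiple of $2n$.

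When $k\ge7\ell$, or $k\ge5\ell$ for the (anti-)palindromic structures, Theorem 4.5 shows that the same conditions give companion forms in the strict sense. We know of no earlier family of companion forms for square polynomials with $\ell\nmid k$, even without structure. For smaller ratios $k/\ell$ the two notions differ, because $s=1$ forces products of entries (Proposition 5.4). We do not classify the strict companion forms in that range.

Our construction builds on the block minimal bases polynomials of [6] and on the symmetrization used in [5, 7]. For even $s$, a structured strong $\ell$-ification of a structured polynomial can also be assembled from [5, Th. 3.7], [3, Th. 6.1] and [6, Sect. 5]. Odd $s$ is out of reach of that framework, which adds rows in pairs. We handle it by adding one row and one column of grade $\ell/2$, and then eliminating them through a constant pivot. This produces a quadratic term of the kind found in [9]. The treatment of odd $s$, the necessity results in this generality, and the companion forms for $\ell\nmid k$ are the main new contributions.

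Section 2 fixes the notation. Section 3 introduces the general construction. Section 4 contains the main theorem and the existence proofs, and Section 5 proves the non-existence results. Section 6 gives the conclusions.

## 2. Preliminaries

Throughout, $\mathbb F$ is a field of characteristic different from $2$, with algebraic closure $\overline{\mathbb F}$. The symbol $\star$ denotes either the transpose $\top$ or, when $\mathbb F=\mathbb C$, the conjugate transpose $*$. It acts on coefficients and not on $\lambda$.

We write $\mathcal P_d^{p\times q}$ for the space of $p\times q$ matrix polynomials of *grade* $d$, that is, of degree at most $d$. It is zero if $d<0$. The grade of a product is the sum of the grades. For $Q\in\mathcal P_d^{p\times q}$ we put $\operatorname{rev}Q=\lambda^dQ(1/\lambda)$, and $Q(\infty)$ denotes the coefficient of $\lambda^d$. A *point* is an element of $\overline{\mathbb F}\cup\{\infty\}$. If the blocks of a partitioned matrix have different grades, reversal and evaluation are performed block by block. Unimodular equivalence is denoted by $\sim$.

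**Definition 2.1** [1]. A matrix polynomial $\mathcal L$ of grade $\ell$ is a *strong $\ell$-ification* of $P\in\mathcal P_k^{n\times n}$ if $\mathcal L\sim I_s\oplus P$ and $\operatorname{rev}\mathcal L\sim I_s\oplus\operatorname{rev}P$ for some $s\ge0$.

In that case

$$\operatorname{rank}\mathcal L(\omega)=s+\operatorname{rank}P(\omega)\quad\text{at every point }\omega. \tag{2.1}$$

**Definition 2.2.** A *generalized companion form of type $(n,k,\ell)$* is a map $P\mapsto\mathcal L_P$, from $n\times n$ polynomials of grade $k$ to polynomials of grade $\ell$ and fixed size, such that:

(a) every entry of every coefficient of $\mathcal L_P$ is a fixed polynomial over $\mathbb F$ in the entries of $P_0,\dots,P_k$, and

(b) $\mathcal L_P$ is a strong $\ell$-ification of $P$ for every $P$ with coefficients in $\overline{\mathbb F}$.

Its *order* is the largest total degree of the polynomials in (a). It is a *companion form* if each of them is a constant or a constant multiple of a single variable.

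The restriction on the entries of a companion form is that of [1, Def. 5.1]. Allowing polynomial entries is the entrywise version of [5, Def. 2.3]. As in those papers, (b) concerns all $P$, regular or singular, structured or not. Requiring (b) over $\overline{\mathbb F}$ changes nothing when $\mathbb F=\mathbb C$. For other fields it is part of the hypotheses of our non-existence results.

### 2.1. Minimal bases and minimal indices

We use the following facts from [8]. A minimal basis has full rank at every finite point. If $Q$ has right minimal indices $\epsilon_1,\dots,\epsilon_p$, then its right null vectors of grade $d$ form a space $\mathcal N_d(Q)$ with

$$\dim\mathcal N_d(Q)=\sum_{i=1}^p\max\{0,\,d-\epsilon_i+1\}. \tag{2.2}$$

In particular, these dimensions determine the right minimal indices.

**Theorem 2.3** (Index Sum Theorem [1]). *Let $Q$ have grade $d$ and normal rank $r$. The degrees of its finite and infinite elementary divisors and its left and right minimal indices add up to $dr$.*

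### 2.2. Möbius transformations and structured matrix polynomials

Following [5, 7], the structures are described by three Möbius transformations, labelled $A_1,A_2,A_3$. We combine each of them with $\star$ into one operation $\sharp$.

| Transformation | $Q^\sharp(\lambda)$ | $\omega^\sharp$ | $Q^\sharp=Q$ | $Q^\sharp=-Q$ |
|---|---|---|---|---|
| $A_1$ | $Q^\star(\lambda)$ | $\omega^\star$ | $\star$-symmetric | $\star$-skew-symmetric |
| $A_2$ | $Q^\star(-\lambda)$ | $-\omega^\star$ | $\star$-even | $\star$-odd |
| $A_3$ | $\operatorname{rev}Q^\star(\lambda)$ | $1/\omega^\star$ | $\star$-palindromic | $\star$-anti-palindromic |

The $*$-(skew-)symmetric polynomials are the (skew-)Hermitian ones. Even and odd polynomials are also called alternating.

**Definition 2.4.** A *structure* $\mathcal S$ is a choice of $A\in\{A_1,A_2,A_3\}$, of $\star$, and of a sign $\sigma=\pm1$. A square polynomial $Q$ *has the structure $\mathcal S$* if $Q^\sharp=\sigma Q$. A generalized companion form is *$\mathcal S$-structured* if $\mathcal L_P$ has the structure whenever $P$, with coefficients in $\overline{\mathbb F}$, has it.

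The operation $\sharp$ is additive and preserves grades. It satisfies

$$Q^{\sharp\sharp}=Q,\qquad (QR)^\sharp=R^\sharp Q^\sharp,\qquad(\alpha Q)^\sharp=\alpha^\star Q^\sharp\quad(\alpha\in\mathbb F).$$

On a partitioned matrix it transposes the block positions and acts on each block with its own grade. At every point $\omega$,

$$Q^\sharp(\omega)\ \text{ is a nonzero scalar multiple of }\ Q(\omega^\sharp)^\star. \tag{2.3}$$

Finally, $\sharp$ maps the left null vectors of $Q$ of each grade bijectively onto the right null vectors of $Q^\sharp$ of that grade. By (2.2), the left minimal indices of $Q$ are the right minimal indices of $Q^\sharp$.

## 3. Bordered block minimal bases matrix polynomials

Fix a structure $\mathcal S$ and integers $n\ge1$ and $1\le\ell<k$. In this section we assume that $\ell$ divides $nk$ and that $k-\ell$ is even. Put

$$\delta=\frac{k-\ell}{2},\qquad T=\ell+\delta,\qquad s=\frac{n(k-\ell)}{\ell}=2m+\rho\quad\text{with }\rho\in\{0,1\},$$

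$$w=n+m,\qquad c=m+\rho,\qquad h=\ell/2.$$

Since $s\ell=2n\delta$, the number $h$ is an integer when $\rho=1$. When $\rho=0$, all blocks with $\rho$ rows or columns are absent and $h$ plays no role. We have

$$w\ell+\rho h=nT,\qquad w+\rho=n+c,\qquad w+c=n+s. \tag{3.1}$$

**Definition 3.1.** A *tiling* is a pair $X\in\mathcal P_\delta^{w\times n}$, $z\in\mathcal P_{\delta+h}^{\rho\times n}$ for which the map

$$\tau_j:\mathcal P_{\ell-1+j}^{1\times w}\times\mathcal P_{h-1+j}^{1\times\rho}\longrightarrow\mathcal P_{T-1+j}^{1\times n},\qquad(x,y)\mapsto xX+yz,$$

is bijective for $j=0$.

By (3.1), the domain and the target of $\tau_0$ have the same dimension. A tiling remains a tiling over $\overline{\mathbb F}$. Multiplying by powers of $\lambda$ shows that $\tau_j$ is surjective for all $j\ge0$. For $\rho=0$ the definition says that a Sylvester matrix of $X$ is square and nonsingular, a case of the full-Sylvester-rank property of [11].

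**Lemma 3.2.** *For every tiling there are $B\in\mathcal P_\ell^{c\times w}$ and $u\in\mathcal P_h^{c\times\rho}$ such that*

$$K=\begin{bmatrix}B&u\end{bmatrix}\quad\text{and}\quad Y=\begin{bmatrix}X\\ z\end{bmatrix}$$

*satisfy $KY=0$ and have full rank at every point. If $\rho=1$, then $u(\omega)\ne0$ at every point where $\operatorname{rank}X(\omega)=n$.*

*Proof.* The kernel of $\tau_1$ has dimension $w+\rho-n=c$. Take a basis of it as the rows of $K$.

Suppose that $\xi K(\omega)=0$ for a nonzero constant row $\xi$ over $\overline{\mathbb F}$. If $\omega$ is finite, then $\xi K/(\lambda-\omega)$ is a nonzero element of $\ker\tau_0$. If $\omega=\infty$, then $\xi K$ itself is one. Both are impossible, so $K(\omega)$ has rank $c$.

Every constant row of length $n$ is the value at $\omega$ of an element of $\mathcal P_{T-1}^{1\times n}$. Since $\tau_0$ is surjective, $Y(\omega)$ has rank $n$.

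Finally, let $\rho=1$ and $u(\omega)=0$. Then $B(\omega)$ has rank $c$ and $B(\omega)X(\omega)=0$. Hence $\operatorname{rank}X(\omega)\le w-c=n-1$. ∎

By (2.3), $K^\sharp$ and $Y^\sharp$ also have full rank at every point. They satisfy $Y^\sharp K^\sharp=0$.

**Definition 3.3.** Let $X,z,B,u$ be as above. Let $M\in\mathcal P_\ell^{w\times w}$, $a\in\mathcal P_h^{w\times\rho}$, $b\in\mathcal P_h^{\rho\times w}$ and $0\ne\mu\in\mathbb F$. The associated *bordered block minimal bases matrix polynomial* is

$$\mathcal L=\begin{bmatrix}M&\sigma B^\sharp\\ B&0\end{bmatrix}-\frac1\mu\begin{bmatrix}a\\ u\end{bmatrix}\begin{bmatrix}b&\sigma u^\sharp\end{bmatrix}\in\mathcal P_\ell^{(n+s)\times(n+s)}. \tag{3.2}$$

For $\rho=0$ the second term is absent, and (3.2) belongs to the family of [6]. The unimodular reduction in the next proof is that of [6, Th. 4.2], applied to a matrix with blocks of unequal grades.

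**Theorem 3.4.** *Let $\mathcal L$ be as in (3.2), and put*

$$P=X^\sharp MX+X^\sharp az+z^\sharp bX+\mu z^\sharp z\in\mathcal P_k^{n\times n}. \tag{3.3}$$

*Then:*

(a) *$\mathcal L$ is a strong $\ell$-ification of $P$.*

(b) *The right (respectively, left) minimal indices of $\mathcal L$ are those of $P$ increased by $\delta$.*

(c) *If $M^\sharp=\sigma M$ and, when $\rho=1$, also $a^\sharp=\sigma b$ and $\mu^\star=\sigma\mu$, then $\mathcal L$ has the structure $\mathcal S$.*

*Proof.* Put

$$\widehat M=\begin{bmatrix}M&a\\ b&\mu I_\rho\end{bmatrix},\qquad
\widehat{\mathcal L}=\begin{bmatrix}\widehat M&\sigma K^\sharp\\ K&0\end{bmatrix}
=\begin{bmatrix}M&a&\sigma B^\sharp\\ b&\mu I_\rho&\sigma u^\sharp\\ B&u&0\end{bmatrix},$$

where $\mu I_\rho$ has grade $0$. Then $P=Y^\sharp\widehat MY$, and $\mathcal L$ is the Schur complement of $\mu I_\rho$ in $\widehat{\mathcal L}$. Hence $\widehat{\mathcal L}\sim I_\rho\oplus\mathcal L$.

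(a) Since $K$ and $K^\sharp$ have full rank at all finite points, there are matrix polynomials $R,R'$ with $KR=I_c$ and $\sigma R'K^\sharp=I_c$. The square matrices

$$U=\begin{bmatrix}R&Y\end{bmatrix},\qquad U'=\begin{bmatrix}R'\\ Y^\sharp\end{bmatrix}$$

are nonsingular at every finite point, so they are unimodular. We obtain

$$(U'\oplus I_c)\,\widehat{\mathcal L}\,(U\oplus I_c)=\begin{bmatrix}*&*&I_c\\ *&P&0\\ I_c&0&0\end{bmatrix}\sim I_{2c}\oplus P.$$

As $2c-\rho=s$, uniqueness of the Smith form gives $\mathcal L\sim I_s\oplus P$.

This argument uses only the identities $KY=0$ and $Y^\sharp K^\sharp=0$, the full rank of these four matrices at finite points, and the constant pivot. These properties persist when every block is replaced by its reversal. That replacement turns (3.2) and (3.3) into $\operatorname{rev}\mathcal L$ and $\operatorname{rev}P$. Therefore $\operatorname{rev}\mathcal L\sim I_s\oplus\operatorname{rev}P$.

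(b) Fix $d\ge0$. We first record two facts.

1. A vector $f$ with $Kf=0$, whose two blocks have grades $d$ and $d+h$, equals $Yv$ for a unique $v$ of grade $d-\delta$.
2. A vector $f$ with $Y^\sharp f=0$, whose two blocks have grades $d+\ell$ and $d+h$, equals $K^\sharp y$ for a unique $y$ of grade $d$.

For the first, $KU=[\,I_c\ \ 0\,]$ shows that $f=Yv$ for a unique polynomial $v$. If $v\ne0$ had degree greater than $d-\delta$, its leading coefficient would lie in $\ker Y(\infty)=0$. The second follows in the same way. Indeed, $K^\sharp$ has a polynomial left inverse, its columns span the null space of $Y^\sharp$, and $K^\sharp(\infty)$ has full column rank.

Let $(x,y)\in\mathcal N_d(\mathcal L)$, and put $\xi=-\mu^{-1}(bx+\sigma u^\sharp y)$, which has grade $d+h$. Then $\widehat{\mathcal L}$ annihilates $(x,\xi,y)$. By the last block row and fact 1, $(x,\xi)=Yv$ with $v$ of grade $d-\delta$. The other block rows say that

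$$\widehat MYv+\sigma K^\sharp y=0. \tag{3.4}$$

Multiplying by $Y^\sharp$ gives $Pv=0$. Conversely, for $v\in\mathcal N_{d-\delta}(P)$, fact 2 gives a unique solution $y$ of (3.4), of grade $d$, and then $(Xv,y)\in\mathcal N_d(\mathcal L)$. These two linear maps are mutually inverse. Thus $\dim\mathcal N_d(\mathcal L)=\dim\mathcal N_{d-\delta}(P)$ for all $d\ge0$, and (2.2) proves the claim for right minimal indices.

A direct computation shows that the substitution

$$(M,a,b,\mu)\longmapsto\sigma\,(M^\sharp,b^\sharp,a^\sharp,\mu^\star) \tag{3.5}$$

changes $\mathcal L$ into $\sigma\mathcal L^\sharp$ and $P$ into $\sigma P^\sharp$. The claim for left minimal indices follows.

(c) Under these hypotheses, (3.5) fixes all the data that occur in (3.2). So $\sigma\mathcal L^\sharp=\mathcal L$. ∎

## 4. Structured generalized companion forms

**Theorem 4.1.** *Let $\mathcal S$ be a structure, let $n\ge1$ and $1\le\ell<k$, and put $s=n(k-\ell)/\ell$. An $\mathcal S$-structured generalized companion form of type $(n,k,\ell)$ exists if and only if the following conditions hold:*

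(C1) *$\ell$ divides $nk$.*

(C2) *$k-\ell$ is even.*

(C3) *If $\mathcal S$ is $\top$-skew-symmetric, $\top$-odd or $\top$-anti-palindromic, then $s$ is even.*

(C4) *If $\mathcal S$ is $\top$-symmetric, then $s\neq1$.*

*When they hold, the form has size $nk/\ell$ and can be chosen so that:*

(a) *its order is $1$ if $s$ is even, and at most $2$ if $s$ is odd, and*

(b) *for every $P$, the right (respectively, left) minimal indices of $\mathcal L_P$ are those of $P$ increased by $(k-\ell)/2$.*

Necessity is proved in Section 5. For sufficiency we assume (C1) and (C2), keep the notation of Section 3, and solve (3.3) for $M,a,b$. The first step is to construct tilings. They are modelled on the zigzag matrices of [3], and the position of the row $z$ is what matters.

**Lemma 4.2.** *A tiling exists. If $s\ge3$ is odd, it can be chosen with $\operatorname{rank}X(\omega)=n$ at every point. If $s=1$ and $\omega_0\in\mathbb F$, it can be chosen with $\operatorname{rank}X(\omega)=n$ at every point $\omega\ne\omega_0$.*

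*Proof.* Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the unit rows of length $n$. Number the monomial basis of $\mathcal P_{T-1}^{1\times n}$ by

$$\mathbf m_{iT+t}=\lambda^t\mathbf e_i\qquad(0\le i<n,\ 0\le t<T).$$

Call the integer interval $[iT,(i+1)T)$ the *$i$th strip*. Using (3.1), cut $[0,nT)$ into $w$ *long* intervals of length $\ell$ and $\rho$ *short* intervals of length $h$. If $\rho=1$, let the short interval be $[j\ell,j\ell+h)$, where

$$j=0\ \text{ if }s=1,\qquad j=\lfloor h/\delta\rfloor+1\ \text{ if }s\ge3.$$

For $s=1$, this interval lies in strip $0$ and misses its last position. For $s\ge3$ we have $h/\delta=n/s$, so $j\le n\le w$. Moreover, $h<j\delta\le h+\delta$ and

$$j\ell=(j-1)T+(T-j\delta),\qquad 0<T-j\delta<T-h.$$

So the short interval lies in strip $j-1$ and misses both its first and its last position.

We attach a row to each interval.

- An interval that starts at $p$ and lies in one strip receives $\mathbf m_p$.
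- Any other interval is long. Since $\ell<T$, it contains both $iT-1$ and $iT$ for exactly one $i$. It receives $\lambda^\delta\mathbf e_{i-1}+\mathbf e_i$.

The rows of the long intervals have degree at most $\delta$ and form $X$. The row of the short interval has degree at most $\delta+h$ and is $z$.

We show that $\tau_0$ is surjective. If $p$ belongs to an interval of the first kind, then $\mathbf m_p$ is in the image. For an interval $J$ of the second kind, the image contains

$$\lambda^t(\lambda^\delta\mathbf e_{i-1}+\mathbf e_i)=\mathbf m_{iT-\ell+t}+\mathbf m_{iT+t}\qquad(0\le t<\ell).$$

Since $J\subset[iT-\ell,iT+\ell)$, each $p\in J$ occurs in exactly one of these sums. Write that sum as $\mathbf m_p+\mathbf m_{\pi(p)}$, where $\pi(p)=p\pm\ell$.

Suppose that $\pi(p)=p+\ell$ and $\pi(p+\ell)=p$. Then the intervals containing $p$ and $p+\ell$ both contain the unique multiple of $T$ in $(p,p+\ell]$. They would coincide, which is impossible for an interval of length $\ell$. Hence iteration of $\pi$ never changes direction, and it ends in an interval of the first kind. Going backwards along the iteration shows that every $\mathbf m_p$ is in the image. Thus $(X,z)$ is a tiling.

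The last position of strip $i$ lies in a long interval, whose row is $\lambda^\delta\mathbf e_i$ or $\lambda^\delta\mathbf e_i+\mathbf e_{i+1}$. These $n$ rows form a triangular matrix that is nonsingular at every point other than $0$.

If $s\ge3$ is odd, the first position of strip $i$ also lies in a long interval. Its row has the value $\mathbf e_i$ at $0$, so $X(0)$ has rank $n$ as well. If $s=1$, substitute $\lambda-\omega_0$ for $\lambda$. This preserves the tiling property and moves the exceptional point to $\omega_0$. ∎

**Lemma 4.3.** *Let $(X,z)$ be a tiling, with $B,u$ as in Lemma 3.2. If $\rho=1$, assume that $u$ has an entry $u_i$ of degree exactly $h$ such that $X^\sharp$ has rank $n$ at every root of $u_i$. Then the linear map*

$$\Gamma(M,a,b)=X^\sharp MX+X^\sharp az+z^\sharp bX,$$

*with $M,a,b$ as in Definition 3.3, is onto $\mathcal P_k^{n\times n}$.*

*Proof.* Let $Q\in\mathcal P_k^{n\times n}$. Since $k=T+\delta$ and $\tau_{\delta+1}$ is surjective,

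$$Q=GX+qz,\qquad G\in\mathcal P_T^{n\times w},\quad q\in\mathcal P_{\delta+h}^{n\times\rho}.$$

If $\rho=0$, put $H=G$. If $\rho=1$, then $X^\sharp$ has $n$ invariant polynomials, all coprime to $u_i$, so it is right invertible modulo $u_i$. There is therefore a column $a$ of degree less than $h$ with

$$q=X^\sharp a+q'u_i$$

for some polynomial column $q'$. Since $\deg u_i=h$, we have $\deg q'\le\delta$. If $B_i$ is the $i$th row of $B$, then $u_iz=-B_iX$. Consequently

$$Q=HX+X^\sharp az,\qquad H=G-q'B_i\in\mathcal P_T^{n\times w}.$$

In both cases, apply the surjectivity of $\tau_1$ to the rows of $H^\sharp$, and then apply $\sharp$. This gives $H=X^\sharp M+z^\sharp b$, with $M$ of grade $\ell$ and $b$ of grade $h$. Thus $Q=\Gamma(M,a,b)$. ∎

*Proof of Theorem 4.1 (sufficiency, (a) and (b)).* We first choose a tiling to which Lemma 4.3 applies.

- If $s$ is even, any tiling will do.
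- If $s\ge3$ is odd, take $X$ of rank $n$ at every point. Then $X^\sharp$ has the same property, and $u(\infty)\ne0$ by Lemma 3.2. So some entry of $u$ has degree $h$.
- If $s=1$, conditions (C3) and (C4) exclude the combination $A=A_1$, $\star=\top$. Take $\omega_0=\sqrt{-1}$, $1$ or $0$ according as $A=A_1$, $A_2$ or $A_3$. In each case $\omega_0^\sharp\ne\omega_0$. For the tiling of Lemma 4.2, the scalar polynomial $u$ is nonzero at all points other than $\omega_0$. So it has degree $h$, and $\omega_0$ is its only root. By (2.3), $\operatorname{rank}X^\sharp(\omega_0)=\operatorname{rank}X(\omega_0^\sharp)=n$.

Let $\Theta_0$ be a linear right inverse of $\Gamma$. The involution $\iota(M,a,b)=(M^\sharp,b^\sharp,a^\sharp)$ satisfies $\Gamma(\iota(M,a,b))=\Gamma(M,a,b)^\sharp$. Hence

$$\Theta(Q)=\tfrac12\bigl(\Theta_0(Q)+\iota\,\Theta_0(Q^\sharp)\bigr)$$

is also a right inverse of $\Gamma$, and $\Theta(Q^\sharp)=\iota\,\Theta(Q)$. The map $\Theta$ is $\mathbb F$-linear even when $\star=*$, because its second term involves two conjugations.

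Take $\mu=1$ if $\rho=0$ or $\sigma=1$. If $\rho=1$ and $\sigma=-1$, then (C3) gives $\star=*$, and we take $\mu=\sqrt{-1}$. Thus $\mu^\star=\sigma\mu$ whenever $\rho=1$. Define $\mathcal L_P$ by (3.2), with

$$(M,a,b)=\Theta(P-\mu z^\sharp z).$$

Then (3.3) holds for every $P$ over $\overline{\mathbb F}$. By Theorem 3.4, $\mathcal L_P$ is a strong $\ell$-ification of $P$, of size $n+s=nk/\ell$, and (b) holds.

The matrices $M,a,b$ are affine in $P$, while $B,u,\mu$ do not depend on $P$. The only term of (3.2) that can fail to be affine is $ab/\mu$, which proves (a).

If $P^\sharp=\sigma P$, then $P-\mu z^\sharp z$ satisfies the same identity. So $\iota(M,a,b)=\sigma(M,a,b)$, and $\mathcal L_P$ has the structure $\mathcal S$ by Theorem 3.4(c). ∎

For $k=(2d+1)\ell$, the tiling of Lemma 4.2 consists of the rows of $I_n,\lambda^\ell I_n,\dots,\lambda^{d\ell}I_n$. This is the block Kronecker basis used in [5], and the shift in (b) is their shift $d\ell$.

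**Example 4.4.** Let $k=4$ and $\ell=2$, so that $s=n$. By Theorem 4.1, a $\top$-symmetric generalized companion form exists exactly when $n\ge2$.

For $n=2$ we may take

$$X=\begin{bmatrix}1&0\\ \lambda&1\\ 0&\lambda\end{bmatrix},\qquad B=\begin{bmatrix}\lambda^2&-\lambda&1\end{bmatrix}.$$

For $P=\begin{bmatrix}p&q\\ q&r\end{bmatrix}$, a symmetric solution $M=(m_{ij})$ of $X^\top MX=P$ is

$$\begin{aligned}
m_{11}&=p_0+\lambda(p_1-2q_0)+\lambda^2(p_2-r_0), & m_{12}&=q_0+\tfrac12\lambda^2p_3,\\
m_{13}&=(q_1-r_0)+\lambda\bigl(q_2-\tfrac12p_3-\tfrac12r_1\bigr)+\lambda^2(q_3-p_4), & m_{22}&=r_0+\lambda^2p_4,\\
m_{33}&=(r_2-p_4)+\lambda(r_3-2q_4)+\lambda^2r_4, & m_{23}&=\tfrac12r_1+\lambda^2q_4.
\end{aligned}$$

For $n=3$ the border is needed. The intervals are $[0,2)$, $[2,4)$, $[4,5)$, $[5,7)$, $[7,9)$, and they give

$$X=\begin{bmatrix}1&0&0\\ \lambda&1&0\\ 0&\lambda&1\\ 0&0&\lambda\end{bmatrix},\quad
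z=\begin{bmatrix}0&\lambda&0\end{bmatrix},\quad
B=\begin{bmatrix}\lambda^2&-\lambda&0&0\\ 0&0&-\lambda&1\end{bmatrix},\quad
u=\begin{bmatrix}1\\ \lambda\end{bmatrix}.$$

Lemma 4.3 applies with the entry $\lambda$ of $u$, and (3.2) has size $6\times6$.

### 4.1. Structured companion forms

The map $\Theta$ forms linear combinations of entries of $P$. When $k/\ell$ is not too small, a different tiling avoids this.

**Theorem 4.5.** *Assume that $k\ge7\ell$, or that $k\ge5\ell$ and $\mathcal S$ is $\star$-(anti-)palindromic. An $\mathcal S$-structured companion form of type $(n,k,\ell)$ exists if and only if* (C1)–(C4) *hold.*

*In that case it can be chosen to satisfy Theorem 4.1(b), with each $P_j$ occurring at most twice, as a submatrix $\pm P_j$ or $\pm\frac12P_j$ of a coefficient of $\mathcal L_P$. All other entries of the coefficients are constants.*

*Proof.* Necessity is part of Theorem 4.1. Assume (C1)–(C4), and choose $\mu$ as in the proof of that theorem. The hypothesis on $k$ says that $\delta\ge3\ell$ for $A=A_1,A_2$, and that $\delta\ge2\ell$ for $A=A_3$.

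*Step 1: the tiling.* Let $r$ be the remainder of $\delta$ modulo $\ell$, and put

$$\mathcal A=\{0,\ell\}\cup\{2\ell+r,\,3\ell+r,\,\dots,\,\delta\}.$$

The first block rows of $X$ are $\lambda^\alpha I_n$, for $\alpha\in\mathcal A$. Under $\tau_0$ they produce all monomials $\lambda^t\mathbf e_i$ with $0\le t<T$, except the $nr$ *missing* ones, for which $2\ell\le t<2\ell+r$.

Since $T=|\mathcal A|\ell+r$, identity (3.1) gives $nr=w_0\ell+\rho h$, where $w_0=w-n|\mathcal A|$. As $\rho h<\ell$, we have $w_0\ge0$. If $r=0$, then $w_0=\rho=0$ and the tiling is complete.

Let $r>0$, and let $x_0$ be an integer to be chosen below. Cut $[x_0,x_0+nr)$ into $\rho$ intervals of length $h$ followed by $w_0$ intervals of length $\ell$. To such an interval $J=[x,x+d)$ attach the row

$$v_J=\sum_{i\in\mathbb Z:\ -d<x-ir<r}\lambda^{2\ell+x-ir}\,\mathbf e_{i\bmod n}.$$

Its exponents lie strictly between $\ell$ and $2\ell+r\le\delta$. For $0\le t<d$, exactly one term of $\lambda^tv_J$ is a missing monomial, namely

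$$\lambda^{2\ell+((x+t)\bmod r)}\,\mathbf e_{\lfloor(x+t)/r\rfloor\bmod n}.$$

As $x+t$ runs over $nr$ consecutive integers, every missing monomial occurs once. Append the rows of the long intervals to $X$, and let $z$ be the row of the short interval. Then $\tau_0$ is surjective, so $(X,z)$ is a tiling.

*Step 2: the choice of $x_0$.* If $\rho=0$, take $x_0=0$. Let $\rho=1$. Each of the open intervals $(-h,-h+r/2)$ and $(r/2,r)$ contains fewer than $r/2$ integers. So we can choose $x_0$ that is not congruent modulo $r$ to any of these integers.

Every number $x_0-ir$ in $(-h,r)$ then lies in $[r/2-h,\,r/2]$. Hence the exponents in $z$ lie in $[2\ell+r/2-h,\,2\ell+r/2]$. Since $z$ has grade $\delta+h$, the exponents in $z^\sharp z$ lie in

$$[3\ell+r,\,4\ell+r]\ \text{ if }A=A_1,A_2,\qquad[\delta,\,\delta+\ell]\ \text{ if }A=A_3. \tag{4.1}$$

*Step 3: the available positions.* For $\alpha,\beta\in\mathcal A$ and $0\le t\le\ell$, call the coefficient of $\lambda^t$ in the $n\times n$ block $(\alpha,\beta)$ of $M$ a *slot*. A matrix $Z$ in this slot contributes $\pm\lambda^jZ$ to $X^\sharp MX$. The sign depends only on the slot, and the *index* $j$ of the slot is

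$$j=\alpha+\beta+t\ \text{ if }A=A_1,A_2,\qquad j=\delta-\alpha+\beta+t\ \text{ if }A=A_3.$$

If $A=A_1,A_2$, *reserve* the blocks $(\ell,2\ell+r)$ and $(2\ell+r,\ell)$. If $A=A_3$, reserve the block $(\ell,\ell)$. The indices of the reserved slots cover (4.1). We claim that each $j\in[0,k]$ is the index of an unreserved slot.

For $A=A_1,A_2$, consider the blocks $(0,\beta)$ and $(\delta,\beta)$ with $\beta\in\mathcal A$, together with $(\ell,\ell)$ and $(2\ell+r,\delta-\ell)$. They exist and are unreserved because $\delta\ge3\ell+r$. Their sums $\alpha+\beta$ are

$$0,\ \ell,\ 2\ell,\ 2\ell+r,\ 3\ell+r,\ \dots,\ \delta,\ \delta+\ell,\ \delta+\ell+r,\ \delta+2\ell+r,\ \dots,\ 2\delta.$$

For $A=A_3$, consider the blocks $(0,\beta)$ and $(\ell,2\ell+r)$, and their transposes. Their differences $\beta-\alpha$ are

$$0,\ \pm\ell,\ \pm(\ell+r),\ \pm(2\ell+r),\ \dots,\ \pm\delta.$$

In both cases, the indices for $t=0$ run from $0$ to $2\delta$ in steps of at most $\ell$. Since $k=2\delta+\ell$, the claim follows.

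*Step 4: the matrix $M$.* By (4.1), there is an $M_0$, independent of $P$ and supported in the reserved blocks, with $X^\sharp M_0X=-\mu z^\sharp z$. If $\rho=0$, take $M_0=0$.

For each $j$, choose an unreserved slot of index $j$ and place $\pm P_j$ in it, with the sign that makes its contribution $\lambda^jP_j$. Put zeros elsewhere, and call the result $C(P)$. Then $X^\sharp C(P)X=P$. Define

$$M=\tfrac12\bigl(M_0+\sigma M_0^\sharp\bigr)+\tfrac12\bigl(C(P)+C(P^\sharp)^\sharp\bigr).$$

For every $P$ we have $X^\sharp MX+\mu z^\sharp z=P$. If $P^\sharp=\sigma P$, then $M^\sharp=\sigma M$. By Theorem 3.4 with $a=0$ and $b=0$,

$$\mathcal L_P=\begin{bmatrix}M&\sigma B^\sharp\\ B&-\sigma\mu^{-1}uu^\sharp\end{bmatrix}$$

is an $\mathcal S$-structured generalized companion form satisfying Theorem 4.1(b).

It remains to inspect the entries of $M$. The set of reserved blocks is invariant under transposition, so the two summands of $M$ have disjoint supports. For $A=A_1,A_2$, the operation $\sharp$ preserves the indices of both slots and coefficients. For $A=A_3$, it changes both from $j$ to $k-j$. Hence $C(P^\sharp)^\sharp$, like $C(P)$, contains each $\pm P_j$ once, in a slot of index $j$, with contribution $\lambda^jP_j$. So $M$ has the stated form. ∎

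**Example 4.6.** Let $n=3$, $k=17$, $\ell=3$ and $A=A_3$. Then $s=14$, $\delta=7$, $r=1$ and $\mathcal A=\{0,3,7\}$. We may take

$$X=\begin{bmatrix}I_3\\ \lambda^3I_3\\ \lambda^7I_3\\ v\end{bmatrix},\qquad v=\begin{bmatrix}\lambda^6&\lambda^5&\lambda^4\end{bmatrix},\qquad
B=\begin{bmatrix}\lambda^3I_3&-I_3&0&0\\ 0&B_1&B_2&-B_3\end{bmatrix},$$

where

$$B_1=\begin{bmatrix}\lambda^3&\lambda^2&\lambda\\ 0&\lambda^3&\lambda^2\\ 0&0&\lambda^3\\ 0&0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&0&0\\ 1&0&0\\ \lambda&1&0\\ \lambda^2&\lambda&1\end{bmatrix},\qquad
B_3=\begin{bmatrix}1\\ \lambda\\ \lambda^2\\ \lambda^3\end{bmatrix}.$$

Let $M$ be the $10\times10$ matrix

$$M=\begin{bmatrix}
\sum_{t=0}^3\lambda^tP_{7+t}&\sum_{t=1}^3\lambda^tP_{10+t}&\sum_{t=0}^3\lambda^tP_{14+t}&0\\
\sum_{t=0}^2\lambda^tP_{4+t}&0&0&0\\
\sum_{t=0}^3\lambda^tP_{t}&0&0&0\\
0&0&0&0\end{bmatrix}.$$

Then $\begin{bmatrix}M&B^\sharp\\ B&0\end{bmatrix}$ is a $17\times17$ cubic companion form for $3\times3$ polynomials of grade $17$. It is $\star$-palindromic whenever $P$ is.

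## 5. There are no structured generalized companion forms in the remaining cases

By Definition 2.2 we may assume in this section that $\mathbb F=\overline{\mathbb F}$. We write $\mathcal L_0$ for the value of a form at $P=0$, and $D$ for its linear part, so that

$$\mathcal L_{tP}=\mathcal L_0+tD(P)+O(t^2).$$

The size count in the next lemma is standard (compare [1, 4]). The assertion on minimal indices is what yields (C2) for all structures at once.

**Lemma 5.1.** *Let $P\mapsto\mathcal L_P$ be a generalized companion form of type $(n,k,\ell)$. Then $\ell$ divides $nk$, and the size of the form is $n+s=nk/\ell$. Moreover, $\mathcal L_0$ has $n$ left minimal indices $\eta_i$ and $n$ right minimal indices $\epsilon_j$, and*

$$\eta_i+\epsilon_j=k-\ell\qquad\text{for all }i,j.$$

*Proof.* For $P=\lambda^kI_n$, the matrix $\mathcal L_P(\infty)$ is nonsingular by (2.1), and $\det\mathcal L_P$ has degree $nk$. So the size is $nk/\ell$.

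By (2.1), $\mathcal L_0$ has rank $s$ at every point. It therefore has $n$ minimal indices on each side and no elementary divisors. Theorem 2.3 gives

$$\sum_i\eta_i+\sum_j\epsilon_j=s\ell=n(k-\ell). \tag{5.1}$$

Let the rows of $W$ and the columns of $V$ be minimal bases of the left and right null spaces of $\mathcal L_0$. Put $\Phi(P)=WD(P)V$. The entry $\Phi_{ij}(P)$ is linear in $P$ and has degree at most $\ell+\eta_i+\epsilon_j$.

For $\omega\in\mathbb F$, choose nonsingular constant matrices $E,F$ with $E\mathcal L_0(\omega)F=I_s\oplus0$, such that the last $n$ rows of $E$ are $W(\omega)$ and the last $n$ columns of $F$ are $V(\omega)$. As a power series in $t$, the Schur complement of the leading $s\times s$ block of $E\mathcal L_{tP}(\omega)F$ is

$$t\,\Phi(P)(\omega)+O(t^2). \tag{5.2}$$

We claim that no $\Phi_{ij}$ is the zero map. Regard $\det\mathcal L_P(\lambda)$ and $\det P(\lambda)$ as polynomials in $\lambda$ and the entries of the coefficients of $P$. By (2.1) they have the same zeros. The second is irreducible, since taking the entries of $P(\lambda)$ as variables in place of those of $P_0$ turns it into a generic determinant. By the Nullstellensatz, $\det\mathcal L_P=\gamma(\det P)^\nu$ for a constant $\gamma\ne0$. The choice $P=\lambda^kI_n$ gives $\nu=1$.

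For a constant matrix $Z$, put $\Psi(Z)=\Phi(Z)(0)$. Comparing coefficients of $t^n$ in $\det\mathcal L_{tZ}(0)$, by means of (5.2), gives $\det\Psi(Z)=\gamma'\det Z$ with $\gamma'\ne0$. We now use the classical argument for determinant preservers. If $\Psi(Z)=0$, then $\det(Z+Z')=\det Z'$ for all $Z'$. This forces $Z=0$, because for $Z\ne0$ there is a singular $Z'$ with $Z+Z'$ nonsingular. So $\Psi$ is bijective, and the claim follows.

The polynomials $pZ$, with $Z$ constant and $p$ a scalar polynomial of degree $k$ with distinct roots, span $\mathcal P_k^{n\times n}$. Given $i$ and $j$, choose one with $\Phi_{ij}(pZ)\ne0$. At a root $\omega$ of $p$, the matrix $\mathcal L_{tpZ}(\omega)$ has rank $s$ for every $t$, so (5.2) vanishes. Hence $\Phi_{ij}(pZ)$ has $k$ distinct roots, and $\ell+\eta_i+\epsilon_j\ge k$. Summing over $i,j$ and using (5.1) shows that all these inequalities are equalities. ∎

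**Proposition 5.2.** *If an $\mathcal S$-structured generalized companion form of type $(n,k,\ell)$ exists, then* (C1)–(C3) *hold, and all minimal indices of $\mathcal L_0$ equal $(k-\ell)/2$.*

*Proof.* Condition (C1) is in Lemma 5.1. The zero polynomial has every structure, so $\mathcal L_0^\sharp=\sigma\mathcal L_0$. The left and right minimal indices of $\mathcal L_0$ therefore coincide. By Lemma 5.1 they all equal $(k-\ell)/2$, which gives (C2).

In the $\top$-skew-symmetric and $\top$-odd cases, $\mathcal L_0(0)$ is skew-symmetric. In the $\top$-anti-palindromic case, $\mathcal L_0(1)$ is skew-symmetric. These matrices have rank $s$, so $s$ is even. ∎

Condition (C4) needs a different argument. It is based on the classical relation between binary quadratic forms and ideals of a quadratic ring. Here that ring turns out to have unique factorization.

**Theorem 5.3.** *If $n(k-\ell)=\ell$, there is no $\top$-symmetric generalized companion form of type $(n,k,\ell)$.*

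*Proof.* Suppose that there is one. Let $p_0,\dots,p_k$ be indeterminates, let $\mathcal R=\mathbb F[p_0,\dots,p_k,\lambda]$, and let $\mathcal K$ be its field of fractions. The element $p=\sum_jp_j\lambda^j$ is irreducible in $\mathcal R$. Put

$$S=\mathcal L_{\operatorname{diag}(p,0,\dots,0)}\in\mathcal R^{(n+1)\times(n+1)}.$$

This matrix is symmetric and has degree at most $\ell$ in $\lambda$. By (2.1) with $s=1$, its value at an element of $\mathbb F^{k+2}$ has rank $2$ where $p\ne0$ and rank $1$ where $p=0$. In particular, its entries generate the unit ideal of $\mathcal R$.

*Step 1: the discriminant.* The matrix of $2\times2$ minors of $S$ is symmetric and has rank $1$ over $\mathcal K$. Write it as $\gamma vv^\top$, where the entries of $v$ lie in $\mathcal R$ and have no common factor. Then $\gamma\in\mathcal R$ is a greatest common divisor of these minors.

All the minors vanish where $p$ does, and $\gamma$ can vanish only where $p$ does. So $\gamma=\gamma_0p^\nu$, with $0\ne\gamma_0\in\mathbb F$ and $\nu\ge1$. Specializing $p$ to $\lambda$ gives a matrix whose invariant polynomials are $1$ and $\lambda$. Hence $\nu=1$.

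Thus $S$ has a principal $2\times2$ submatrix $S'$ with $\det S'=\gamma_0pv_i^2\ne0$. Since $S$ has rank $2$, it is congruent over $\mathcal K$ to $S'\oplus0$. Now $-\gamma_0$ is a square and $p$ is not. So the quadratic form $q(\xi)=\xi^\top S\xi$ is irreducible over $\mathcal K$, and it is a product of two linear forms over $\mathcal K(y)$, where $y^2=p$.

*Step 2: factorization.* Solving $y^2=p$ for $p_0$ shows that

$$\mathcal R'=\mathcal R\oplus y\mathcal R=\mathbb F[p_1,\dots,p_k,\lambda,y]$$

is a polynomial ring. Its field of fractions is $\mathcal K(y)$. The form $q$ is primitive over $\mathcal R'$, so by Gauss's lemma it is a product of two primitive linear forms over $\mathcal R'$. These are its irreducible factors in $\mathcal R'[\xi]$.

Write one factor as $f+yg$, where $f$ and $g$ are linear forms over $\mathcal R$. Both are nonzero, since $q$ is irreducible over $\mathcal K$. The automorphism $y\mapsto-y$ shows that $f-yg$ is also an irreducible factor of $q$. It is not a constant multiple of $f+yg$, and the only units of $\mathcal R'[\xi]$ are constants. Therefore

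$$q=\kappa\,(f^2-pg^2),\qquad0\ne\kappa\in\mathbb F.$$

*Step 3: degrees.* Let $f_i$ and $g_i$ be the coefficients of $\xi_i$ in $f$ and $g$, and choose $i$ with $g_i\ne0$. Then $S_{ii}=\kappa(f_i^2-pg_i^2)$. The leading terms in $\lambda$ of $f_i^2$ and $pg_i^2$ cannot cancel, because $p_k$ is not a square in $\mathbb F(p_0,\dots,p_k)$. Thus $\deg_\lambda S_{ii}\ge k>\ell$, a contradiction. ∎

Proposition 5.2 and Theorem 5.3 complete the proofs of Theorems 4.1 and 4.5. The last result shows that order $2$ in Theorem 4.1(a) cannot always be lowered. It also shows that Theorem 4.5 needs some restriction on $k/\ell$.

**Proposition 5.4.** *If $n(k-\ell)=\ell$, every structured generalized companion form of type $(n,k,\ell)$ has order at least $2$.*

*Proof.* Suppose that $\mathcal L_P=\mathcal L_0+D(P)$, and keep the notation of the proof of Lemma 5.1. Let $\omega\in\mathbb F$ and $P(\omega)=0$. Write

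$$E\,D(P)(\omega)\,F=\begin{bmatrix}\alpha&x\\ y&Z\end{bmatrix},\qquad\alpha\in\mathbb F.$$

Since $\mathcal L_{tP}(\omega)$ has rank $1$ for every $t$, we have $(1+t\alpha)\,tZ=t^2yx$. Hence $Z=0$ and $yx=0$, so $x=0$ or $y=0$. This means that

$$D(P)(\omega)V(\omega)=0\qquad\text{or}\qquad W(\omega)D(P)(\omega)=0.$$

A vector space is not the union of two proper subspaces. So, for each $\omega$, one of these alternatives holds for all $P$ with $P(\omega)=0$. One of them does so for infinitely many $\omega$. We may assume that it is the first, since the other case is symmetric.

Take $P=pI_n$, where $p$ has degree $k$ and has $k$ distinct roots among these $\omega$. Then $D(P)V$ vanishes at $k$ distinct points. By Proposition 5.2 its degree is at most $\ell+(k-\ell)/2<k$, so it is zero. Therefore $\mathcal L_PV=0$, which is impossible because $P$ is regular. ∎

The case $(n,k,\ell)=(1,4,2)$ recovers [5, Th. 5.1] over algebraically closed fields.

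## 6. Conclusions

We have determined, in characteristic different from $2$, all sizes and grades for which a generalized companion form in the sense of Definition 2.2 can preserve a (skew-)symmetric, (skew-)Hermitian, (anti-)palindromic or alternating structure. The requirement $k=(2d+1)\ell$ of [5] is replaced by the necessary and sufficient conditions (C1)–(C4), and the minimal indices are still recovered by a uniform shift. Templates of order $2$ always suffice. Companion forms suffice when $k\ge7\ell$, or $k\ge5\ell$ in the (anti-)palindromic cases.

Two questions remain below these thresholds. The first is which triples admit a structured companion form in the strict sense. The second is which triples with odd $s\ge3$ admit a structured form of order $1$.
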